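# How Noisy Can the Samples Be? Conditional Thresholds for Maximum-Likelihood Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Rubinstein and Vardi gave two polynomial-time algorithms for ordering $n$ items from noisy data. From comparisons with bias $\gamma=\tilde\Omega(\log^{-1/6}n)$, they find a maximum-likelihood order. From $r$ Mallows samples with $\beta^2r=\tilde\Omega(\log^{-2}n)$, they find an order that is likelier than nature.

We determine how far these exponents can be pushed by a polynomial-time algorithm that finds a maximum-likelihood order with failure probability $n^{-\omega(1)}$. The answer is $1/2$ for noisy comparisons. It is $3$ for the Mallows model with between $\log^{C}n$ and $n$ samples.

Our algorithms are unconditional. The matching lower bounds assume that detecting a finite-rank spike far below the spectral threshold takes exponential time. For failure probability $n^{-\alpha}$ with fixed $\alpha$, they give only a time bound of $n^{\Omega(\alpha)}$. We also prove, unconditionally, that the exponent $2$ is optimal for dynamic programs whose table contains the first half of the true order.

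## 1 Introduction

A panel of judges ranks a list of candidates, or a league plays one match for each pair of teams. We would like to compute the order that best explains the results. In the worst case this is NP-hard. When the data are noisy views of a true order, Braverman and Mossel [4, 5] showed that it takes polynomial time at every constant noise level. Rubinstein and Vardi [17] allowed the signal to decay like a small power of $1/\log n$. We ask where this line of improvement ends.

### 1.1 The models

In both models there is an unknown order $\rho$ on $n$ items, and the noise parameter is known.

**Mallows model.** We receive $r$ independent permutations, each drawn with probability proportional to $e^{-\beta d_K(\pi,\rho)}$. Here $d_K$ counts the pairs on which two orders disagree.

**Noisy comparisons.** We receive one comparison for each pair. The comparisons are independent, and each agrees with $\rho$ with probability $1/2+\gamma$.

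An order is *optimal* if it maximizes the likelihood. Following [17], it is *likelier than nature* if its likelihood is at least that of $\rho$.

### 1.2 Our Contributions

A single parameter governs both problems. Put $w=1/(\beta\sqrt r)$, and let
$$u=\gamma^{-2}\quad\text{(noisy comparisons)},\qquad u=w^{2/3}=(\beta^2r)^{-1/3}\quad\text{(Mallows model)}.$$
For noisy comparisons, we call the parameters *admissible* if $u\le n$. For the Mallows model, we require $w\ge1$ and $(w\ln n)^{C_0}\le r\le n$, where $C_0$ is a large absolute constant. Throughout, $n$ is sufficiently large.

**The lower bound.** Our main result assumes Hypothesis 2.4, an exponential-time version of the conjectured hardness of spiked matrix detection.

**Theorem 1.1.** *Assume Hypothesis 2.4. There are constants $c,C>0$ such that the following holds in both models, for all admissible parameters with $u\ge C\ln n$. No algorithm running in time $e^{cu}$ outputs an optimal order with probability at least $1/2$ and a non-optimal order with probability at most $e^{-Cu}$. The algorithm may abstain, and it may be told $\rho$.*

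**Matching algorithms.** The bound is tight up to logarithmic factors in the exponent.

**Theorem 1.2.** *In both models, for admissible parameters, an optimal order can be found deterministically with either of the following guarantees.*

1. *If $u\le\ln^{1-\varepsilon}n$ for a constant $\varepsilon\in(0,1)$, the time is polynomial and the failure probability is $n^{-\Omega(\log\log n)}$.*
2. *For every $u$ and every constant $\alpha$, the time is $\mathrm{poly}(n)\,e^{O(u\log^3(2u))}$ and the failure probability is at most $(ne^u)^{-\alpha}$.*

**Corollary 1.3.** *Assume Hypothesis 2.4. Consider polynomial-time algorithms that find an optimal order with failure probability $n^{-\omega(1)}$ throughout a range of noise levels.*

1. *For the range $\gamma\ge\ln^{-a}n$, such an algorithm exists if $a<1/2$ and does not exist if $a>1/2$.*
2. *Let $\ln^{3C_0}n\le r\le n$. For the range $\ln^{-a}n\le\beta^2r\le1$, such an algorithm exists if $a<3$ and does not exist if $a>3$.*

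*Proof.* Existence is Theorem 1.2(1). Conversely, suppose that the running time is $n^b$. Choose $u=K\ln n$ with $K=\max\{C,b/c\}$. These parameters are admissible and lie in the range. By Theorem 1.1, the failure probability exceeds $n^{-CK}$. ∎

| Signal | Exponent in [17] | Best exponent, in the sense of Corollary 1.3 |
|---|---|---|
| $\gamma=\log^{-a}n$ | $1/6$ (optimal order) | $1/2$ (optimal order) |
| $\beta^2r=\log^{-a}n$ | $2$ (likelier than nature, any $r$) | $3$ (optimal order, many samples) |

**Scope.** For every admissible $u=\omega(\log n)$, Theorem 1.1 also excludes polynomial-time algorithms that never err and answer with probability at least $1/2$. It does not exclude algorithms that err with probability $n^{-\alpha}$ for one fixed $\alpha$. If such an algorithm covers all $u=O(\alpha\log n)$, we obtain only that its running time is $n^{\Omega(\alpha)}$.

**Searching near nature.** The Mallows algorithm of [17] lists polynomially many candidates for the first half of the order, and its analysis shows that the true first half is among them. For this approach, its noise tolerance is optimal up to $\log\log n$ factors.

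**Theorem 1.4.** *Let $\beta,r$ be arbitrary and let $\rho$ be uniform. Suppose that a procedure of any running time maps the samples to at most $K$ sets. If the set of the first $\lfloor n/2\rfloor$ items of $\rho$ is among them with probability $p$, then $K\ge p^2e^{k/3}$, where $k=\lfloor\min\{n,w\}/2\rfloor$.*

### 1.3 Techniques

**The cube root.** With many Mallows samples, the normalized vote margin of $i$ over a nearby item $j$ is approximately $y_j-y_i+Z_{ij}$. Here $Z$ is independent Gaussian noise, and the scores $y_i$ are about $1/w$ apart. Sorting by score misplaces items by about $w$ positions relative to $\rho$, but it comes much closer to an optimal order. Rearranging $m$ items with consecutive scores gains about $m^{3/2}$ from the noise and loses about $m^3/w$. These balance at $m=w^{2/3}$. For noisy comparisons the loss is $\gamma m^2$, and the balance is at $m=\gamma^{-2}$.

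**The reduction.** We hide a given $u\times u$ Gaussian matrix in a random block of the instance. An optimal order of the whole instance then shows that no ordering of this matrix scores more than $O(u^{3/2})$. On the other hand, a weak spike shaped like a Hilbert matrix raises the best score by an arbitrarily large constant factor. A reliable sorting algorithm would therefore detect the spike.

### 1.4 Related Work

**Related models.** The closest work is [17], and its exponent $1/6$ is the best that we know of in the literature. Fotakis, Kalavasis and Stavropoulos [9] treat both solution concepts for incomplete rankings. Kunisky, Spielman and Yu [11] approximate the optimal score within a factor $1-o(1)$ when $\gamma=\omega(n^{-1/2})$. Mao, Weed and Rigollet [14] determine the minimax estimation error.

**Worst-case analysis.** Rank aggregation is NP-hard even for three voters [16]. Xia and Zheng [18] prove semi-random hardness when an adversary chooses a distribution for each voter. Our instances have no adversary.

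**Borrowed ideas.** Proving hardness by planting an undetectable good solution follows Bandeira, Kunisky and Wein [2] and Bandeira et al. [1]. Our spike is the classical example showing that triangular truncation is unbounded in operator norm. The chaining in Lemma 5.2 follows the approach of [6, 14]. The dynamic program and the insertion scheme come from [4], and the use of both a hard and a soft bound comes from [17]. Related subexponential algorithms for tournaments appear in [8, 10].

## 2 Notations and Parameters

### 2.1 Orders and Scores

We write $\sigma(i)$ for the position of item $i$, and put $\chi^\sigma_{ij}=\operatorname{sgn}(\sigma(j)-\sigma(i))$. A *prefix* of $\sigma$ is the set of its first $c$ items, for some $c$. For an antisymmetric matrix $H$, let
$$s_H(\sigma)=\sum_{\sigma(i)<\sigma(j)}H_{ij},\qquad \operatorname{opt}(H)=\max_\sigma s_H(\sigma).$$
Every principal submatrix $H|_S$ satisfies $0\le\operatorname{opt}(H|_S)\le\operatorname{opt}(H)$, since each new item can be appended at the better end.

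For noisy comparisons, $H$ is the $\pm1$ matrix of outcomes. For the Mallows model, $H=\sqrt{3/r}\sum_t\chi^{\pi_t}$. In both cases the optimal orders are the maximizers of $s_H$. Each interval of an optimal order is optimal for its own items.

For disjoint sets $A,A'$ and an order $\sigma$, we call $F=\{(i,j)\in A\times A':\sigma(j)<\sigma(i)\}$ a *staircase*. If $A'$ is the complement of $A$, then moving $A$ to the front changes the score by $2\sum_FH_{ij}$. Hence, for optimal $\sigma$,
$$\sum_{(i,j)\in F}H_{ij}\le0.\tag{1}$$

We identify an antisymmetric matrix with its entries above the diagonal. It is *Gaussian* if these are independent $N(0,1)$ variables. It is *subgaussian* if they are independent and satisfy $\mathbb Ee^{xZ_{ij}}\le e^{x^2/2}$. For subgaussian $Z$ and a fixed family of at most $e^s$ vectors $x$, with probability at least $1-2e^{-t}$ every member satisfies
$$|\langle Z,x\rangle|\le\|x\|_2\sqrt{2(s+t)}.\tag{2}$$

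### 2.2 Parameters for the Mallows Model

Let $\ell=\lceil w\ln n\rceil$, $\Lambda=4\ell^2$, $L=\ell^6$ and $\kappa=1/(\sqrt3\,w)$. For admissible parameters, $L\le n$, $\beta\le r^{-1/2}$, and $r$ exceeds any fixed power of $L$ that we need.

**Fact 2.1** (cf. [17, Claim 4.3]). *Let $I$ be an interval of $\rho$. The order that a sample induces on $I$ is a Mallows sample with parameter $\beta$, and it is independent of the positions of the other items.*

Indeed, rearranging $I$ within its positions does not change the number of inversions that involve an item outside $I$.

**Fact 2.2** ([13]). *If $\rho(j)-\rho(i)=d>0$, then $\mathbb E\chi^\pi_{ij}=G(d+1)-G(d)$, where $G(x)=x\coth(\beta x/2)$.*

The function $G$ is increasing and convex for $x>0$, so $\mathbb EH_{ij}$ is positive and increasing in $d$. A Taylor expansion gives
$$\mathbb EH_{ij}=\kappa(d+\tfrac12)+O(L^4/r)\qquad(d\le L).\tag{3}$$

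Call the samples *typical* if $|H_{ij}-\mathbb EH_{ij}|<\ell$ for all pairs. By Hoeffding's inequality, this fails with probability at most $n^2e^{-\ell^2/6}$.

Call an order $\tau$ *$d$-consistent* if $H_{ij}\ge-\ell$ whenever $\tau(i)<\tau(j)$, and $H_{ij}\ge\ell$ whenever $\tau(j)-\tau(i)\ge d$. By (3) and monotonicity, $\rho$ is $\Lambda$-consistent for typical samples.

**Lemma 2.3 (Hard bound).** *If $\tau$ is $d$-consistent and $\sigma$ is optimal, then $|\sigma(i)-\tau(i)|\le d^2$ for all $i$.*

*Proof.* Apply (1) to a prefix of $\tau$. At most $d^2/2$ pairs of $F$ are at $\tau$-distance less than $d$. Each of them contributes at least $-\ell$, and every other pair contributes at least $\ell$. So $|F|\le d^2$. An item displaced by $k$ positions puts at least $k$ pairs in the staircase of a cut next to it. ∎

### 2.3 The Hardness Hypothesis

Let $\nu$ be a finitely supported distribution on some $\mathbb R^R$, with mean zero and covariance at most the identity. The *spiked detection problem* is to distinguish an $N\times N$ matrix $W$ of independent standard Gaussians from the matrix
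$$W_{ab}+\frac{\lambda}{\sqrt N}\langle\xi_a,\xi'_b\rangle,\qquad \xi_a,\xi'_b\sim\nu\text{ independently}.$$

**Hypothesis 2.4.** *There is an absolute constant $\lambda\in(0,1/4]$ with the following property. For every such $\nu$ there is $c>0$ such that no test running in time $e^{cN}$ has both error probabilities tending to zero along an infinite sequence of $N$.*

Tests may be randomized and non-uniform. As is customary, we treat real arithmetic and Gaussian sampling as exact.

The spectral threshold is at least $1$, and exponential or nearly exponential hardness is conjectured below it; see [1, 12, 15]. Corollary 1.3 uses the fully exponential form. We record why the usual low-degree evidence extends to that form, although no later proof depends on this.

**Remark 2.5.** The squared norm of the degree-$D$ likelihood ratio is $\mathbb E\sum_{d\le D}\langle X,X'\rangle^d/d!$, where $X,X'$ are independent spikes [12]. Here $\langle X,X'\rangle=\lambda^2\langle A,B\rangle$, where $A,B$ are independent normalized sums of $N$ bounded centered vectors with covariance at most the identity. Bernstein's inequality and a net give $\Pr[\|A\|\ge x]\le5^{R^2}e^{-x^2/16}$ for $x\le\delta\sqrt N$, with $\delta=\delta(\nu)>0$. So the event $\|A\|,\|B\|\le\delta\sqrt N$ contributes $O(1)$. Its complement contributes $e^{-\Omega(N)}(D+1)\,O(N/D)^D$. The norm therefore stays bounded up to some degree $D=\Omega(N)$.

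## 3 Sorting from a List of Prefixes

**Lemma 3.1.** *Given $H$ and a family $\mathcal F$ that contains every prefix of some optimal order, an optimal order can be found in time $\mathrm{poly}(n,|\mathcal F|)$.*

*Proof.* Join $P\in\mathcal F$ to $P\cup\{i\}\in\mathcal F$ by an arc of weight $\sum_{j\in P}H_{ji}$. Paths from $\emptyset$ to $[n]$ are orders, and their weights are their scores. Take a heaviest path. ∎

We next show that no short list can be aimed at the true order once $w\gg\log n$.

*Proof of Theorem 1.4.* Condition on $\rho$ outside the $2k$ positions around the cut at $\lfloor n/2\rfloor$. The order $\tau$ of the middle items is uniform. Let $Q$ be the law of the samples after the middle items are shuffled uniformly within each sample. By Fact 2.1, $Q$ does not depend on $\tau$. Under $Q$, the success probability is therefore at most $K/\binom{2k}{k}\le K2^{-k}$.

The likelihood ratio of one sample against $Q$ is $e^{-\beta d}/\mathbb E_Qe^{-\beta d}$, where $d$ counts the inversions of the middle items relative to $\tau$. Under $Q$, $d$ is a sum of independent uniform variables on $\{0,\dots,j\}$, for $j<2k$. Center $d$, and apply Hoeffding's lemma to the numerator and Jensen's inequality to the denominator. This bounds the second moment of the ratio by $e^{4\beta^2k^3/3}$. For $r$ samples the bound is $e^{4k^3/(3w^2)}\le e^{k/3}$.

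By Cauchy–Schwarz, $p^2\le e^{k/3}K2^{-k}\le Ke^{-k/3}$. ∎

## 4 A Gaussian Description of Mallows Samples

We now generate Mallows samples with prescribed margins. The construction is a discrete version of conditioning a Brownian motion on its endpoint. Let $\mathcal M$ be the Mallows law on $[L]$ centered at the identity. For $g\in\mathbb R^L$, write $y_i=\kappa i+g_i$.

**Lemma 4.1.** *For admissible parameters, there is a procedure with expected time $\mathrm{poly}(r)$ that takes $g$ and an antisymmetric matrix $Z$, and either aborts or returns $r$ permutations of $[L]$. It has two properties.*

1. *Whenever it returns, $|H_{ij}-(y_j-y_i)-Z_{ij}|\le1/(3w)$ for all $i,j$.*
2. *If $g$ and $Z$ are independent and standard Gaussian, then for every set $\mathcal E$ of $r$-tuples,*
$$\big|\Pr[\text{output}\in\mathcal E]-\mathcal M^r(\mathcal E)\big|\le\mathcal M^r(\mathcal E)/L+e^{-L}.$$

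*Proof.* Let $\Sigma$ be the covariance of $\chi^\pi$ for a uniform permutation $\pi$. The variances are $1$, $\operatorname{Cov}(\chi_{ij},\chi_{ik})=1/3$, and disjoint pairs are uncorrelated. So $\Sigma$ is also the covariance of $(g_j-g_i+Z_{ij})/\sqrt3$.

Put $\phi(\pi)=\chi^\pi-\mathbb E_{\mathcal M}\chi$. The density of $\mathcal M$ with respect to the uniform law is $1+O(\beta L^2)$. Hence the covariance of $\phi$ under $\mathcal M$ is $\Sigma+O(L^2/\sqrt r)$ in each entry.

**The procedure.** Let $\eta=L^{-3}$, and let $h_t$ be the density of $N(0,\Sigma_t)$, where $\Sigma_t=(1-t/r)\Sigma+\eta^2I$. Draw a fresh Gaussian matrix $\zeta$ and set
$$(x_0)_{ij}=(g_j-g_i+Z_{ij})/\sqrt3+\eta\zeta_{ij}.$$
For $t=1,\dots,r$, draw $\pi_t$ with probability proportional to $\mathcal M(\pi)\,h_t(x_{t-1}-\phi(\pi)/\sqrt r)$. Then set $x_t=x_{t-1}-\phi(\pi_t)/\sqrt r$. Abort if $\|\zeta\|_\infty>L$, if some $\|x_t\|_\infty>L$, or if $\|x_r\|_\infty>\eta L$.

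We have $H-\mathbb EH=\sqrt3(x_0-x_r)$, where the mean is under $\mathcal M^r$. By (3), the error in part 1 is at most $\kappa/2+O(L^{-2})\le1/(3w)$.

**One step.** Fix $x$ with $\|x\|_\infty\le L$. Then
$$\frac{h_t(x-z/\sqrt r)}{h_t(x)}=\exp\Big(\frac{A(z)}{\sqrt r}-\frac{B(z)}{2r}\Big),\qquad A(z)=x^\top\Sigma_t^{-1}z,\quad B(z)=z^\top\Sigma_t^{-1}z\ge0.$$
The coefficients of $A$ and $B$ are at most $L^{O(1)}$. For $z=\phi(\pi)$ the ratio lies in $[1/2,2]$, so the step can be carried out by rejection sampling from $\mathcal M$.

Let $z$ be either $\phi(\pi)$ with $\pi\sim\mathcal M$, or a draw from $N(0,\Sigma)$. In both cases $\mathbb EA=0$, the moments of $A$ and $B$ of bounded order are at most $L^{O(1)}$, and $\mathbb Ee^{2A/\sqrt r}\le2$. By Taylor's theorem, the ratio has mean
$$1+\frac{\mathbb E[A^2-B]}{2r}\pm L^{O(1)}r^{-3/2}.$$
By the covariance estimate, the middle terms in the two cases differ by at most $L^{O(1)}r^{-3/2}$. In the Gaussian case the mean is exactly $h_{t-1}(x)/h_t(x)$. So the normalizing constant in step $t$ is $h_{t-1}(x_{t-1})(1\pm L^{O(1)}r^{-3/2})$.

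**All steps.** Ignore the test on $\zeta$, which fails with probability at most $e^{-2L}$. The vector $x_0$ has density $h_0$. On paths that pass the other tests, the joint density of $(x_0,\pi_1,\dots,\pi_r)$ therefore telescopes to
$$(1\pm1/L)\,h_r(x_r)\prod_t\mathcal M(\pi_t).$$
Without the factor $1\pm1/L$, this is the law in which the $\pi_t$ are independent Mallows samples and $x_r\sim N(0,\eta^2I)$ is independent of them. Under that law, $x_t=x_r+\sum_{s>t}\phi(\pi_s)/\sqrt r$. Hoeffding's maximal inequality and the Gaussian tail bound show that it passes the tests with probability at least $1-e^{-2L}$. Part 2 follows. ∎

**Lemma 4.2.** *Let $g$ be standard Gaussian. The probability that some interval of length $\delta d/w$ contains $d$ of the points $y_i$ is at most $2L(17\delta)^{d-1}$.*

*Proof.* The densities of the $y_i$ sum to at most $1/\kappa+1\le3w$ at every point. Consider the intervals of length $2\delta d/w$ that start at multiples of $\delta d/w$. Their expected counts $E$ are at most $6\delta d$, and they sum to $2L$. Each interval contains $d$ points with probability at most $E^d/d!\le E(6e\delta)^{d-1}$. Sum over the intervals. ∎

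## 5 The Lower Bound

**Proof outline.** Subsection 5.1 shows that an optimal order gives a good upper bound on $\operatorname{opt}(H|_S)$ for most blocks $S$. Subsection 5.2 shows that such bounds are hard to obtain for a Gaussian matrix. Subsection 5.3 embeds that matrix in each of the two models.

### 5.1 An Optimal Order Bounds Its Blocks

For a set $S$ and an item $j\notin S$, let $\bar H_j$ be the average of $H_{ij}$ over $i\in S$. Define
$$\Delta(H,\sigma,S)=s_{H|_S}(\sigma)+\sum_{i\in S,\ j\notin S}(H_{ij}-\bar H_j)\chi^\sigma_{ij}.$$

**Lemma 5.1.** *If $\sigma$ is optimal, then $\operatorname{opt}(H|_S)\le\Delta(H,\sigma,S)$.*

*Proof.* Pick $k\in S$, and gather all of $S$ at the place of $k$ in its best internal order. The score changes by
$$\operatorname{opt}(H|_S)-s_{H|_S}(\sigma)+\sum_{i\in S,\ j\notin S}H_{ij}(\chi^\sigma_{kj}-\chi^\sigma_{ij}),$$
which is at most zero. Average over $k$. ∎

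In the rest of this subsection, $L$ is any large integer. For an order $\sigma$ of $[L]$, let $\mathbf 1_\sigma$ be the indicator of its inverted pairs, and let $\operatorname{inv}\sigma$ be their number.

**Lemma 5.2.** *Let $Z$ be subgaussian, and let $\Psi$ be a fixed linear map of norm at most $3$. With probability $1-o(1)$, every $\sigma$ satisfies $|\langle\Psi Z,\mathbf 1_\sigma\rangle|=O(L+\sqrt{L\operatorname{inv}\sigma})$.*

*Proof.* Fix $h\le\log_2L$, and consider the orders with $\operatorname{inv}\sigma\le L2^h$. For $k\le h$, cut $\sigma$ into consecutive groups of $2^k$ items and sort each group. Call the result $\sigma_k$. Then $\sigma_0=\sigma$, and $\sigma_k$ determines $\sigma_{k+1}$.

Write $\mathbf 1_\sigma=\sum_{k\le h}x_k$, where $x_k=\mathbf 1_{\sigma_k}-\mathbf 1_{\sigma_{k+1}}$ for $k<h$ and $x_h=\mathbf 1_{\sigma_h}$. Each $x_k$ is determined by $\sigma_k$ and has $\|x_k\|_2^2\le L2^k$.

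The order $\sigma_k$ is determined by the integers $\lceil\sigma(i)/2^k\rceil-\lceil i/2^k\rceil$. Since $\sum_i|\sigma(i)-i|\le2\operatorname{inv}\sigma$ [7], their absolute values sum to at most $3L2^{h-k}$. There are at most $(33\cdot2^{h-k})^L\le e^{4L(h-k+1)}$ such integer vectors.

Apply (2) to the vectors $\Psi^\top x_k$, with $t=L$, for all $k$ and $h$. We obtain
$$|\langle\Psi Z,\mathbf 1_\sigma\rangle|\le\sum_{k\le h}3\sqrt{L2^k}\sqrt{10L(h-k+1)}=O(L2^{h/2}).$$
For each $\sigma$, use the least possible $h\ge0$. ∎

Let $m\le L$ and $\mu=1/(200\sqrt m)$. Let $a$ be a fixed antisymmetric matrix with $a_{ij}\ge0$ for $i<j$, and $a_{ij}\ge\mu$ for $j-i\ge m$. An interval $S$ of $m$ items is a *flat block* if $|a_{ii'}|$ and $|a_{ij}-a_{i'j}|$ are at most $100/\sqrt m$ for all $i,i'\in S$ and $j\notin S$.

**Proposition 5.3.** *Let $\mathcal S$ be a fixed family of disjoint flat blocks, and let $Z$ be subgaussian. With probability $1-o(1)$, the following holds for every antisymmetric $H$ with $\|H-a-Z\|_\infty\le\mu/2$ and every $\sigma$ with $s_H(\sigma)\ge s_H(\mathrm{id})-2L$:*
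$$\sum_{S\in\mathcal S}\Delta(H,\sigma,S)\le C_1L\sqrt m.$$
*Here $C_1$ is an absolute constant.*

*Proof.* Let $\iota=\operatorname{inv}\sigma$. The assumption on $\sigma$ says that $\langle H,\mathbf 1_\sigma\rangle\le L$. At most $Lm$ pairs are at distance less than $m$. So Lemma 5.2 gives
$$\mu(\iota-Lm)-\mu\iota/2-O(L+\sqrt{L\iota})\le L,$$
and hence $\iota=O(Lm)$.

For $j\notin S$, the sign $\chi^{\mathrm{id}}_{ij}$ is constant over $i\in S$. Thus the second term of $\Delta$ vanishes at the identity, and
$$\sum_{S\in\mathcal S}\Delta(H,\sigma,S)=\sum_{S\in\mathcal S}s_{H|_S}(\mathrm{id})-2\langle\Psi H,\mathbf 1_\sigma\rangle.$$
Here $\Psi$ is a sum of three orthogonal projections on the entries $(i,j)$ with $i<j$. The first keeps the entries inside a block of $\mathcal S$. The second keeps the entries with $i\in S\in\mathcal S$ and $j\notin S$, and centers them over $i\in S$. The third does the same with the roles of $i$ and $j$ exchanged.

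Write $H=(H-Z)+Z$. By flatness, every entry of $\Psi(H-Z)$ is $O(1/\sqrt m)$. So $H-Z$ contributes $O((Lm+\iota)/\sqrt m)=O(L\sqrt m)$. The matrix $Z$ contributes $O(L\sqrt m)$ to the first term by (2), and $O(L\sqrt m)$ to the second by Lemma 5.2. ∎

### 5.2 Bounding the Best Score Is Hard

For an antisymmetric $m\times m$ matrix $Y$, let $\operatorname{val}(Y)=\min\{\operatorname{opt}(Y),\operatorname{opt}(\operatorname{sgn}Y)\}$, with the sign taken entrywise. A *$(K,\delta)$-refuter* is a randomized algorithm that, for Gaussian $Y$, satisfies
$$\Pr[\text{accept}]\ge1/5,\qquad\Pr[\text{accept and }\operatorname{val}(Y)>Km^{3/2}]\le\delta.$$

**Lemma 5.4.** *Assume Hypothesis 2.4. For every $K$ there are $c',C'>0$ such that, for all large $m$, no $(K,2e^{-C'm})$-refuter runs in time $e^{c'm}$.*

*Proof.* **The spike.** Let $T$ be the $R\times R$ matrix with $T_{xy}=1/(y-x+\frac12)$. It is a Toeplitz matrix whose symbol has modulus $\pi$, so $\|T\|\le\pi$. Also $\sum_{x,y}|T_{xy}|\ge R\ln R$.

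To draw from $\nu$, choose uniformly a label consisting of a type in $\{0,1\}$, an index $x\in[R]$ and a sign. Output $\pm\sqrt R\,e_x$ for type $0$, and $\pm\sqrt R\,Te_x/\pi$ for type $1$. This law is centered. Its covariance is $\frac12(I+TT^\top/\pi^2)\preceq I$, and its vectors have norm at most $\sqrt R$.

**The test.** Let $N=\lfloor m/2\rfloor$. Place the $N\times N$ input as an off-diagonal block of an antisymmetric $m\times m$ matrix $Y$, and fill the remaining entries with fresh Gaussians. Run the refuter on $m$ copies
$$Y'=\tfrac12Y+\tfrac{\sqrt3}2W,$$
each with a fresh Gaussian $W$. Answer "no spike" if some run accepts.

**Without a spike.** Borell's reverse hypercontractive inequality [3] states that
$$\mathbb E[f(Y)f'(Y')]\ge(\mathbb E\sqrt f)^2(\mathbb E\sqrt{f'})^2$$
for nonnegative $f,f'$ and standard Gaussian vectors with correlation $1/2$. Let $B$ be the set of $Y$ for which one run accepts with probability at most $m^{-1/2}$. Take $f=\mathbf 1_B$, and let $f'$ be the acceptance probability of the refuter. Then $m^{-1/2}\Pr[B]\ge\Pr[B]^2/25$. So the test errs with probability at most $25m^{-1/2}+e^{-\sqrt m}$.

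**With a spike.** With probability $1-e^{-\Omega(m)}$, each label occurs at least $N/(5R)$ times among the rows and at least as often among the columns. Keep only the positive rows of type $0$ and the positive columns of type $1$. Order these items by putting a row with index $x$ at $x$, and a column with index $y$ at $y+\frac12$.

In $Y'$, such a pair has mean $\lambda RT_{xy}/(2\pi\sqrt N)$, and the sign of this mean agrees with the order. For large $N$, its mean in $\operatorname{sgn}Y'$ has the same sign and at least half the magnitude. Pairs of rows and pairs of columns have mean zero. In both matrices, the expected score of this order is therefore at least
$$\frac12\cdot\frac{\lambda R}{2\pi\sqrt N}\Big(\frac N{5R}\Big)^2R\ln R=\frac{\lambda\ln R}{100\pi}N^{3/2}.$$
Choose the constant $R$ so that this exceeds $(K+1)m^{3/2}$. By (2), $\operatorname{val}(Y')>Km^{3/2}$ with probability $1-e^{-\Omega(m)}$.

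The spike in $Y'$ has squared Euclidean norm at most $R^2m$. So the likelihood ratio of $Y'$ against a Gaussian matrix has second moment at most $e^{R^2m}$. Take $C'=2R^2$. By Cauchy–Schwarz, a run accepts while $\operatorname{val}(Y')>Km^{3/2}$ with probability at most $\sqrt2e^{-R^2m/2}$. A union bound over the $m$ runs shows that the test errs with probability $o(1)$.

For small enough $c'$, refuters for infinitely many $m$ would contradict Hypothesis 2.4. ∎

### 5.3 Proof of Theorem 1.1

Let $m=\lfloor u\rfloor$ and $K=100C_1+100$, and take $c',C'$ from Lemma 5.4. Suppose that an algorithm violates the theorem, with $C\ge C'$. We turn it into a $(K,2e^{-Cm})$-refuter with running time $e^{cu}+\mathrm{poly}(n)$. For small $c$ and large $C$ this time is at most $e^{c'm}$, a contradiction. By relabeling, assume that $\rho$ is the identity.

**Noisy comparisons.** Cut $[n]$ into $\lfloor n/m\rfloor$ consecutive blocks of size $m$ and a remainder. Choose a block $S$ uniformly, and index the input $Y$ by $S$. For $i<j$, set $H_{ij}=1$ with probability $2\gamma$. Otherwise use $\operatorname{sgn}Y_{ij}$ if $i,j\in S$, and a fresh random sign if not. Then $H$ has exactly the required law and is independent of $S$.

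Run the algorithm. Accept if it returns an order $\sigma$ with
$$\Delta(H,\sigma,S)+\sum_{\{i,j\}\subset S}|H_{ij}-\operatorname{sgn}Y_{ij}|\le Km^{3/2}.\tag{4}$$
If $\sigma$ is optimal, then Lemma 5.1 and (4) give $\operatorname{opt}(\operatorname{sgn}Y)\le Km^{3/2}$. So a false acceptance has probability at most $e^{-Cm}$.

To bound the acceptance probability, apply Proposition 5.3 with $L=n$ and $a_{ij}=2\gamma$ for $i<j$. Since $1/\sqrt m\le2\gamma\le2/\sqrt m$, its hypotheses hold and every block is flat. For optimal $\sigma$, all the values $\Delta$ are nonnegative. Hence at most $0.01\,n/m$ blocks, which is at most $2\%$ of them, have $\Delta>100C_1m^{3/2}$.

The sum in (4) has mean at most $\gamma m^2\le m^{3/2}$, so it exceeds $100m^{3/2}$ with probability at most $0.01$. We therefore accept with probability at least $1/2-0.03-o(1)$.

**Mallows model.** Let $I=[L]$. Draw a Gaussian $g$, sort $I$ by $y$, and cut the sorted list into blocks of size $m$. Choose a block $S$ uniformly. Let $Z$ equal $Y$ on $S$, with fresh Gaussians elsewhere. Then $(g,Z)$ is standard Gaussian and independent of the index of the chosen block.

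Apply Lemma 4.1, and reject if it aborts. Draw $r$ Mallows samples on $[n]$, and in the $t$-th one rearrange $I$ according to $\pi_t$. This is the re-sampling step of [17]. Run the algorithm on the result, and accept if (4) holds with $Y$ in place of $\operatorname{sgn}Y$.

By Fact 2.1 and Lemma 4.1(2), the algorithm returns a non-optimal order with probability at most $2e^{-Cm}$. As before, this bounds the probability of a false acceptance.

With probability at least $1/2-o(1)$, the samples are typical and the output $\sigma$ is optimal. We check the hypotheses of Proposition 5.3 on $I$, conditionally on $g$. The items are taken in the order of $y$, and $a_{ij}=y_j-y_i$.

*The matrix.* Apply Lemma 4.2 with $\delta=1/100$ and $d=m$. With probability $1-o(1)$, items at least $m$ apart in this order have $a_{ij}\ge m/(100w)\ge\mu$. Also $\|H|_I-a-Z\|_\infty\le1/(3w)\le\mu/2$.

*The order.* Compare $\sigma$ with the order that puts $I$ first, sorted by $y$, and keeps the other items in their order under $\sigma$. At most $\Lambda^2/2$ entries from $I$ to its complement are negative, and each is at least $-\ell$. By the optimality of $\sigma$, the score of $\sigma|_I$ is at least the score of the $y$-order minus $\ell\Lambda^2$. We have $\ell\Lambda^2\le2L$.

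*The blocks.* With probability $1-o(1)$, all $|g_i|\le\ell$, so the $y_i$ span a range of at most $L/w$. Then at most $0.01\,L/m$ blocks span more than $100m/w\le100/\sqrt m$, and all the others are flat.

Let $\mathcal S$ consist of the flat blocks that avoid the last $2\Lambda^2$ items of $I$ under $\rho$. This excludes only $o(L/m)$ further blocks. By Lemma 2.3, the items of these blocks precede all items outside $I$ in $\sigma$. So for these blocks, $\Delta$ has the same value whether it is computed on $[n]$ or on $I$.

Proposition 5.3 now shows that at least $97\%$ of the blocks are flat and have $\Delta\le100C_1m^{3/2}$. Every flat block has $\sum|H_{ij}-Z_{ij}|\le100m^{3/2}$, summed over its pairs. The index of $S$ is independent of $g$, $Z$, the samples and $\sigma$. So we accept with probability at least $0.97(1/2-o(1))$.

Finally, stop the simulation and reject if it takes $n$ times its expected time. This lowers the acceptance probability by $o(1)$ and adds no false acceptance. ∎

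## 6 Noisy Order Aggregation (Mallows Model)

**Proposition 6.1.** *Let the parameters be admissible. Suppose that $\delta\le1/100$ and the integer $U$ satisfy $\delta U\ge8$ and $\delta U^{3/2}\ge2w\ln L$. Then an optimal order can be found in time $\mathrm{poly}(n)e^{O(U)}$, with failure probability at most*
$$O\big(n^2(17\delta)^{U-1}+nL^{-U}\big)+e^{-\Omega(\ell^2)}.$$

This gives Theorem 1.2 for the Mallows model. For part 1, take $U=\lceil\ln n\rceil$ and $\delta=\ln^{-\varepsilon/2}n$. For part 2, take $\delta=1/100$, and let $U$ be a large multiple of $u\ln^{2/3}L+\ln n$. Then use
$$u\ln^3(u\ln n)=O(u\ln^3(2u)+\ln n),\tag{5}$$
which follows by separating the cases $u\ge\sqrt{\ln n}$ and $u<\sqrt{\ln n}$.

### 6.1 Algorithm

Let $\tau$ be a topological order of the arcs $\{(i,j):H_{ij}\ge\ell\}$. For typical samples these arcs agree with $\rho$, and they include every pair at distance at least $\Lambda$. So $\tau$ exists, $|\tau(i)-\rho(i)|<\Lambda$ for all $i$, and $\tau$ is $3\Lambda$-consistent. By Lemma 2.3, every optimal order keeps each item within $W=9\Lambda^2$ positions of its place in $\tau$.

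For each $c\in[n-1]$, do the following.

1. Choose a set $J$ of $\lfloor L/2\rfloor$ items that are consecutive in $\tau$ and include all items with $|\tau(i)-c|\le3W$. Let $J_0=\{i:c-W<\tau(i)\le c+W\}$.
2. Compute $z_i=|J|^{-1}\sum_{k\in J}H_{ki}$ for $i\in J$. Number the items of $J$ as $1,\dots,|J|$ in increasing order of $z$.
3. Enumerate all $0\le b\le|J|$, all $X\subset[b]$ and all $X'\subset J\setminus[b]$ such that
$$|X|=|X'|,\qquad\sum_{i\in X,\ j\in X'}(j-i)\le500U^3.\tag{6}$$
For each choice, list the set $\{i:\tau(i)\le c-W\}\cup\big(J_0\cap(([b]\setminus X)\cup X')\big)$.

Add $\emptyset$ and $[n]$ to the list, and apply Lemma 3.1.

**Running time.** Fix $b$ and $|X|=k\ge1$. The $2k$ positive integers $b+1-i$ and $j-b$, for $i\in X$ and $j\in X'$, sum to at most $s=1000U^3/k$. So the number of choices is at most
$$\frac{s^{2k}}{(2k)!\,(k!)^2}=\big(O(U/k)\big)^{6k}\le e^{O(U)}.$$
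Sets with a bounded sum can be enumerated with polynomial delay.

### 6.2 The List Contains Every Optimal Prefix

For Gaussian $(g,Z)$ on an interval of $L$ items, consider three properties.

- **(a)** For every $d\ge U$, no interval of length $\delta d/w$ contains $d$ of the $y_i$.
- **(b)** For every $N\ge U$, each staircase $F$ on at most $N$ items has $|\sum_FZ_{ij}|\le\sqrt{6|F|N\ln L}$.
- **(c)** All $|Z_{ij}|\le\ell$, and the sum of any column of $Z$ over any interval is at most $\ell\sqrt L$ in absolute value.

Property (a) fails with probability $O(L(17\delta)^{U-1})$, by Lemma 4.2. There are at most $(2L+1)^N$ staircases on at most $N$ items, so (b) fails with probability at most $L^{-U}$. Property (c) fails with probability $e^{-\Omega(\ell^2)}$.

Apply Lemma 4.1(2) to the set of $r$-tuples that have no representation as in Lemma 4.1(1) satisfying (a)–(c). By Fact 2.1 and a union bound, the samples are typical and every $\rho$-interval of length $L$ has such a representation, except with the probability stated in Proposition 6.1. We assume this from now on.

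**The computed scores.** Fix $c$. The set $J$ differs in at most $4\Lambda$ items from the $\rho$-interval with the same positions, and both sets lie in one $\rho$-interval of length $L$. By (c), the column averages of $Z$ over $J$ are $O(\ell^{-2})$. So $z_i$ is within $1/(2w)$ of $y_i$, up to a common shift.

Put $\theta=\delta/(2w)$. Using (a) and $\delta U\ge8$, we obtain, in the numbering of step 2,
$$|H_{ij}-(z_j-z_i)-Z_{ij}|\le2/w\le\theta U/2,\qquad z_j-z_i\ge\theta(j-i)\ \text{ when }j-i\ge U.\tag{7}$$

**Claim 6.2.** *If a staircase $F\subset[b]\times(J\setminus[b])$ has $\sum_FH_{ij}\le0$, then $\sum_F(j-i)\le500U^3$.*

*Proof.* Let $B_h=(b-2^hU,\,b+2^hU]$. Let $F_0$ consist of the pairs of $F$ inside $B_0$. For $h\ge1$, let $F_h$ consist of those inside $B_h$ but not inside $B_{h-1}$. Put $D_h=\sum_{F_h}(j-i)$ and $D=\sum_{h\ge1}D_h$.

For $h\ge1$, the pairs of $F_h$ have $j-i\ge2^{h-1}U$. Moreover, $F_h$ is a disjoint union of two staircases on at most $2^{h+1}U$ items. By (7) and (b),
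$$\sum_{F_h}H_{ij}\ge\theta D_h/2-7\sqrt{D_h\ln L}.$$
Since $|F_0|\le U^2$, we also have $\sum_{F_0}H_{ij}\ge-\theta U^3/2-4U^{3/2}\ln L$.

At most $2\ln L$ of the sets $F_h$ are nonempty, and $\ln L\le\theta U^{3/2}$ by assumption. Sum the bounds, apply Cauchy–Schwarz, and divide by $\theta$:
$$0\ge D/2-10\sqrt{U^3D}-4.5U^3.$$
Hence $D\le420U^3$. Finally, $D_0\le2U^3$. ∎

Let $\sigma$ be optimal, and let $P$ be its prefix of size $c$. Let $T=\{i:c-2W<\sigma(i)\le c+2W\}$, so that $J_0\subset T\subset J$. Choose $b$ with $|T\cap[b]|=|T\cap P|$, and put
$$X=(T\cap[b])\setminus P,\qquad X'=(T\cap P)\setminus[b].$$
These sets have equal size.

The order $\sigma$ is optimal on $T$, so its staircase between $T\cap[b]$ and $T\setminus[b]$ satisfies (1). This staircase contains $X\times X'$. Claim 6.2 gives (6), and the corresponding listed set is $P$. This proves Proposition 6.1. ∎

## 7 Noisy Comparison Aggregation

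### 7.1 Optimal Prefixes Are Close to True Prefixes

Take $\rho$ to be the identity. For an order $\sigma$ with prefixes $P_c$, let $k(\sigma)=\max_c|P_c\setminus[c]|$.

**Lemma 7.1.** *Let $t\ge\ln n$, and consider an instance on at most $n$ items. With probability $1-O(e^{-t})$, every optimal $\sigma$ satisfies*
$$\max_i|\sigma(i)-i|\le W=O(u^2t^2),\qquad k(\sigma)\le k_0=O\big(u\ln^2(ut)+\sqrt{ut\ln(ut)}\big).$$

*Proof.* The matrix $Z=H-\mathbb EH$ is subgaussian. Fix an integer $D\ge1$ and put $\psi=\ln(2D)$. We first show that, with probability $1-O(e^{-t})$, every optimal $\sigma$ with displacement at most $D$ has
$$k(\sigma)=O(u\psi^2+\sqrt{ut\psi}).\tag{8}$$

Suppose that $k=k(\sigma)\ge1$ is attained at $c$. Let $F$ be the staircase between $[c]$ and its complement, and let $f=|F|$. Put $X=[c]\setminus P_c$ and $X'=P_c\setminus[c]$. Since $X\times X'\subset F$, we have $f\ge k^2$. By (1), $\sum_FZ_{ij}\le-2\gamma f$.

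Every pair of $F$ has its row in $X$ or its column in $X'$. We bound the sum of $Z$ over the rows in $X$. The columns in $X'$ are symmetric, and the overlap is the rectangle $X\times X'$.

Row $i\in X$ of $F$ is the set $N_i=P_{\sigma(i)}\setminus[c]$. It has at least $\max\{k,\sigma(i)-c\}$ elements. Write
$$\mathbf 1_{N_i}=\mathbf 1_{(c,\sigma(i)]}+e_i,$$
where $e_i$ has at most $2k$ nonzero entries, each equal to $\pm1$.

Let $x_0$ be the array whose rows are the interval indicators. Then $\|x_0\|_2^2\le f$. For $b\ge1$, let $x_b$ be the array of the rows $e_i$ with $c+(b-1)k<\sigma(i)\le c+bk$. Each such row has $|N_i|\ge bk/2$, so $\sum_{b\ge1}b\|x_b\|_2^2\le4f$. Only $b\le D$ can occur. By Cauchy–Schwarz,
$$\sum_{b\ge0}\|x_b\|_2=O(\sqrt{f\psi}).$$

Given $c$ and $k$, each array $x_b$ is described by $O(k)$ integers from a range of size $O(D)$. For $x_0$, give the items of $X$ and their positions. For $b\ge1$, give $b$, the difference between $P_{c+(b-1)k}$ and the true prefix, and the next $k$ items of $\sigma$. The rectangle $X\times X'$ has a description of the same length.

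Apply (2) to these families of $e^{O(k\psi)}$ arrays, with a union bound over $c$ and $k$. This gives
$$2\gamma f=O\big(\sqrt{f\psi(k\psi+t)}\big).$$
Thus $k^2\le f=O(u\psi(k\psi+t))$, which is (8).

With $D=n$, (8) gives $k=O(ut^2)$ for every optimal order. Now suppose that $\sigma(i)=i+d$ with $d>0$. Moving $i$ back to position $i$ cannot raise the score, so the sum of $H_{ij}$ over $j\in P_{i+d}\setminus P_{i-1}$ is at most zero. This set differs from $[i,i+d]$ in at most $4k$ items. By (2), with probability $1-O(e^{-t})$ it follows for all such $i$ and $d$ that
$$2\gamma d-O(\sqrt{dt})\le\sum_{j=i+1}^{i+d}H_{ij}\le4k.$$
So $d=O(k/\gamma+ut)=O(u^2t^2)$. Leftward displacements are symmetric. This proves the first bound, and (8) with $D=W$ proves the second. ∎

### 7.2 Algorithm

As in [4, 17], add the items one at a time in a fixed order, and maintain an optimal order of those added so far. Lemma 7.1 holds for all $n$ of these instances with probability $1-O(ne^{-t})$.

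Let $\sigma'$ be the current optimal order and let $x$ be the next item. Let $P$ be a prefix of an optimal order of the enlarged set. Apply the lemma to both instances. It shows that $P\setminus\{x\}$ differs from some prefix of $\sigma'$ in at most $4k_0$ items, all within $2W+1$ positions of that cut in $\sigma'$.

List all such sets, with and without $x$, and apply Lemma 3.1. The total time is
$$\mathrm{poly}(n)\,W^{O(k_0)}=\mathrm{poly}(n)\exp\Big(O\Big(u\ln^3(ut)+\sqrt{ut\ln^3(ut)}\Big)\Big).$$

For Theorem 1.2(1), take $t=\ln^{1+\varepsilon/2}n$, which makes the exponent $o(\ln n)$. For Theorem 1.2(2), take $t=(\alpha+2)(u+\ln n)$. The square root is at most $u\ln^3(ut)+t$, and (5) completes the proof. ∎
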